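\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\R{\overline{R}}
\def\Rr{\overline{R}^{\,\rm rand}}
\def\th{\theta}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}

\begin{document}
\begin{center}
{\Large\bf Worst Case Redundancy, Random Lengths and Two-Part Codes\\[2pt]
for Memoryless Sources with Arbitrary Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study memoryless sources over $m$ letters whose parameters lie in an
arbitrary closed set $\S$. We show that the worst case minimax redundancy at
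length $n$ agrees with the {\it average} minimax redundancy at a random length,
equal to $n,4n,16n,\ldots$ with probabilities $\frac12,\frac14,\frac18,\ldots$.
It also agrees with the redundancy of the best two-part code built from
memoryless sources, and with two explicit functionals of the Hellinger geometry
of $\S$. Agreement means that each quantity at $n$ is at most any other at
$\kappa n$ plus $C(1+\Gamma_n)$, where $\kappa$ and $C$ are absolute constants
and $\Gamma_n=\sup_{\th\in\S}\sum_a e^{-n\th_a}$. If all letter probabilities
are at least $(\log m)/n$, the additive error is thus an absolute constant.
The order of this threshold is optimal. With no condition on rare letters, we
prove that some two-part code has redundancy at most $1+\eps$ times the minimax
value at length $\kappa(\eps)n$, plus an absolute constant. Here neither $\eps$
nor the longer length can be dispensed with. The codes yield sequential Bayes
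estimators, whose priors must in general leave $\S$. We do not bound their
running time.
\end{abstract}

\section{Introduction}

A universal code competes with a whole family of sources, and there are two
classical ways to keep the score. One averages the excess code length over the
output of a source. The other takes its largest value over individual sequences.
Let $\A=\{1,\ldots,m\}$ with $m\ge2$, let $\Theta$ be the simplex of
distributions on $\A$, and let $\S\subseteq\Theta$ be nonempty and closed.
With $P_\th(x^n)=\prod_i\th_{x_i}$ and natural logarithms, the {\it average} and
the {\it worst case} minimax redundancies are
\[
\R_n(\S)=\min_Q\sup_{\th\in\S}D(P^n_\th\|Q),\qquad
R_n^*(\S)=\min_Q\sup_{\th\in\S}\max_{x^n}\log\frac{P_\th(x^n)}{Q(x^n)} .
\]
The first is a channel capacity. It is attained by a Bayes mixture, which comes
with a sequential update rule \cite{davisson}. The second is the logarithm of the
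Shtarkov sum $D_n(\S)=\sum_{x^n}\sup_{\th\in\S}P_\th(x^n)$ \cite{shtarkov}, and
the code attaining it need not be a mixture.

For smooth families of fixed dimension the two theories nearly coincide
\cite{cb,rissanen,xb}. Drmota, Shamir and Szpankowski \cite{dss} worked this out
when $\S$ is a convex polytope. They expressed the redundancy through the
Jeffreys volume of $\S$, found a gap of about $(m-1)/2$ between the worst case
and the average, and showed that the Krichevsky--Trofimov (KT) estimator
restricted to $\S$ is optimal up to $O(1)$. Their error terms depend on $m$ and
$\S$, and for growing $m$ they treat the full simplex and the monotone
distributions. A constraint is most useful, however, when the alphabet is large
and the redundancy is far below $m$. In that regime their three questions arise
again. How large is $R_n^*(\S)$? How is it related to average redundancy?
Does a mixture attain it?

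For general classes, upper bounds on $R_n^*$ by chaining were given in
\cite{oh,cbl,jpr}, and Haussler and Opper \cite{ho} bounded the average redundancy
by Laplace transforms of distances. Cesa-Bianchi and Lugosi \cite{cbl} observed
that averaging over the class itself can be suboptimal. Takeuchi and Barron
\cite{tb} obtained asymptotically minimax mixtures for smooth parametric families
by enlarging the family, and Barron, Roos and Watanabe \cite{brw} represented
Shtarkov's code with signed priors. The work closest to ours is that of Mourtada
\cite{mourtada}. He determined both redundancies, up to constant factors, for
arbitrary subsets of the Gaussian location model.

In this paper we answer the three questions for arbitrary $\S$. A constant factor
on the redundancy would hide the volume term and the gap between the two
redundancies, so we put the constant factor on the {\it length} instead.
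Theorem~\ref{th1} shows that five quantities then agree up to an additive term
that depends only on the rare letters. Among them are $R_n^*$ and an average
redundancy at a heavy-tailed random length, so the result is a
redundancy--capacity theorem for individual sequences. Theorem~\ref{th2} shows
that two-part codes keep a leading constant arbitrarily close to one, however many
rare letters there are. Theorem~\ref{th3} shows why the statements take this form.

The results are stated in Section~2 and proved in Section~3. One technical lemma
and the counterexamples are left to the Appendix.

\section{Main Results}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change
from line to line. We compare $R_n^*(\S)$ with four other quantities.

The first is the average minimax redundancy when the length is $4^jn$ with
probability $2^{-j-1}$, independently of the source:
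\[
\Rr_n(\S)=\inf_{Q_0,Q_1,\ldots}\ \sup_{\th\in\S}\
\sum_{j\ge0}2^{-j-1}D\big(P_\th^{4^jn}\,\|\,Q_j\big).
\]
The second is the worst case redundancy of the best {\it two-part code}. Such a
code names a memoryless source $q_j$ and then encodes the data with it:
\[
K_n(\S)=\inf\Big\{\log\sum_j\omega_j:\
\sup_{\th\in\S}P_\th(x^n)\le\max_j\omega_jP_{q_j}(x^n)\ \text{ for all }x^n\Big\}.
\]
Here $\omega_j>0$ and the $q_j$ range over $\Theta$. Summing over $x^n$ gives
$R_n^*\le K_n$.

The last two are geometric. Let $h(\th,\th')=\|\sqrt\th-\sqrt{\th'}\|_2$ be the
Hellinger distance. For $\T\subseteq\S$ let $d(\T)$ be its diameter and let
$w(\T)=\E\sup_{\th\in\T}\ip{\sqrt\th}{G}$ be its Gaussian width, where $G$ is
standard normal in $\mathbb R^m$. For a probability measure $\mu$ on $\S$ put
$\Lambda_t(\th;\mu)=-\log\int e^{-th^2(\th,\th')}\mu(d\th')$. We define
\[
J_n(\S)=\inf_\mu\sup_{\th\in\S}\sum_{j\ge0}2^{-j-1}\Lambda_{4^jn}(\th;\mu),
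\qquad
E_n(\S)=\inf_{\S=\S_1\cup\cdots\cup\S_I}\log\sum_i e^{\sqrt n\,w(\S_i)} .
\]
These take over the role that the Jeffreys volume has in fixed dimension.
Finally, let
\[
\Gamma_n=\Gamma_n(\S)=\sup_{\th\in\S}\sum_{a\in\A}e^{-n\th_a}.
\]
This is the largest expected number of letters missing from a sample of
Poisson($n$) size. It is at most $m$, and it is at most $1$ if
$\th_a\ge(\log m)/n$ for all $\th\in\S$ and all $a$.

\begin{theorem}\label{th1}
There are an absolute integer $\kappa$ and an absolute constant $C$ with the
following property. If $\Phi$ and $\Psi$ are any two of $R^*$, $\Rr$, $K$, $J$,
$E$, then for all $m$, all $n$ and all nonempty closed $\S\subseteq\Theta$,
\begin{equation}\label{main}
\Phi_n(\S)\le\Psi_{\kappa n}(\S)+C\big(1+\Gamma_n(\S)\big).
\end{equation}
\end{theorem}

No convexity, smoothness or dimension is assumed. Since
$\Rr_n\le\sum_j2^{-j-1}\R_{4^jn}$, bounds on average redundancy now pass to
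individual sequences.

\begin{corollary}\label{cor1}
With $\kappa$ as in Theorem~\ref{th1},
\[
\R_n(\S)\le R_n^*(\S)\le K_n(\S)\le
\sum_{j\ge0}2^{-j-1}\R_{4^j\kappa n}(\S)+C(1+\Gamma_n).
\]
If $\R_t\le\R_n+s\log(et/n)$ for all $t\ge n$, then
$K_n\le\R_n+C(1+s+\Gamma_n)$. If $\R_t\le(t/n)^\alpha\R_n$ for all $t\ge n$,
where $0\le\alpha<1/2$, then
$K_n\le\frac{\kappa^\alpha}{2-4^\alpha}\R_n+C(1+\Gamma_n)$.
\end{corollary}

This should be compared with the bound $R_n^*-\R_n\le m-1$ from \cite{ds,dss}.
When $\Gamma_n$ is bounded, the alphabet size is replaced by an effective
dimension $s$.

\begin{remark}
For a fixed polytope and $n\to\infty$, the expansions in \cite{dss} are more
precise than (\ref{main}). They also show that one cannot take $\kappa=1$:
for a full-dimensional polytope in the interior of $\Theta$, the Jeffreys prior
gives $\Rr_n\ge R_n^*+(m-1)(\log2-\frac12)-o(1)$.
\end{remark}

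\head{Rare Letters}
Theorem~\ref{th1} says little when $\Gamma_n$ is large. The comparison with
two-part codes survives in the following form.

\begin{theorem}\label{th2}
For every $\eps>0$ there is an integer $\kappa(\eps)$ such that for all $m$,
all $n$ and all nonempty closed $\S\subseteq\Theta$,
\[
K_n(\S)\le(1+\eps)R^*_{\kappa(\eps)n}(\S)+C .
\]
\end{theorem}

\head{Sequential Probability Assignment}
A prior $\pi$ on $\Theta$ defines the mixture $M(x^n)=\int P_q(x^n)\pi(dq)$ and
the estimator $M(a|x^n)=\int q_a\,\pi(dq|x^n)$. Like the KT estimator, it depends
only on the letter counts.

\begin{corollary}\label{cor2}
For every $\S$ there is a prior on $\Theta$, independent of $n$, whose worst case
redundancy at every length $n$ is at most $K_n(\S)+2\log(K_n(\S)+2)+1$.
If classes $\S_n$ satisfy $R_n^*(\S_n)\to\infty$ and
$R^*_{kn}(\S_n)\sim R_n^*(\S_n)$ for each fixed $k$, then the redundancies of
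these mixtures and of the best two-part codes are asymptotic to $R_n^*(\S_n)$.
\end{corollary}

\begin{proof}
Fix an integer $j\ge1$. The priors with redundancy at most $j$ at length $n$ form
a compact set. Summing over the last letter shows that this set decreases with
$n$. So one prior $\pi_j$ has redundancy at most $j$ whenever $K_n<j$. Take
$\pi=\sum_j\pi_j/(j(j+1))$. The second statement follows from Theorem~\ref{th2}.
\end{proof}

Our last theorem marks the limits of these results.

\begin{theorem}\label{th3}
{\rm(a)} Let $m\to\infty$ and $m\le n=o(m\log m)$. There are classes with all
$\th_a\ge1/(2m)$ for which $R_n^*\to\infty$, while
$\Rr_{\kappa n}\le1+2\sqrt\kappa$ for every $\kappa$.

{\rm(b)} For all integers $\kappa\ge1$ and $n\ge2$ there is a convex polytope with
$R^*_{\kappa n}\le(1-e^{-\kappa})\sqrt n+\kappa+1$ on which every mixture of
memoryless sources has worst case redundancy at least $\sqrt n-1$ at length $n$.

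{\rm(c)} Let $m\ge4$ be a square and $n=\lceil2m\log m\rceil$. There is a polytope
$\S$, given by interval constraints, with $\Gamma_n\le1$ and $R_n^*\le3$, on which
every prior supported on $\S$ has worst case redundancy at least $\sqrt m-3$.
\end{theorem}

By (a), the threshold $(\log m)/n$ for a bounded error in Theorem~\ref{th1} has the
right order. By (b), Theorem~\ref{th2} fails for $\eps=0$, and
$\kappa(\eps)\ge\log(1/\eps)$. By (c), the restricted KT estimator can be far from
optimal for large $m$, on classes where Theorem~\ref{th1} provides a mixture with
bounded redundancy.

\section{Analysis and Proofs}

We use freely that $D_n$ is nondecreasing and submultiplicative in $n$, and that it
does not increase when all sources pass through one memoryless channel.
We identify a multiset of letters with its count vector $X$, and write
$|X|=\sum_aX_a$, $f^X=\prod_af_a^{X_a}$ and $p(f)=\sum_ap_af_a$. Given $p\in\Theta$,
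the notation $W\sim{\rm Poi}(t)$ means that the $W_a$ are independent Poisson
variables with means $tp_a$.

We need four known results. In them $T$ is a bounded set of real vectors,
$g(T)=\E\sup_{t\in T}\ip tG$, and $b(T)=\E\sup_{t\in T}\sum_i\epsilon_it_i$ with
independent uniform signs $\epsilon_i$.
\begin{itemize}
\item[(T1)] {\it Majorizing measures} (Fernique and Talagrand; see
\cite{talagrand} or \cite[Section 1]{bl}). There are partitions of $T$, the $k$th
with at most $2^{2^k}$ cells, such that the cells $A_k(t)$ containing any $t$
satisfy $\sum_{k\ge0}2^{k/2}{\rm diam}\,A_k(t)\le Cg(T)$. Conversely, every
probability measure $\mu$ on $T$ satisfies
$g(T)\le C\sup_t\int_0^\infty\sqrt{-\log\mu\{t':\|t-t'\|_2\le x\}}\,dx$.
\item[(T2)] {\it Contraction} \cite[Theorem 2.2]{bl}. The value $b(T)$ does not
increase if each coordinate is transformed by a $1$-Lipschitz map that fixes $0$.
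\item[(T3)] {\it Tail comparison} \cite[Lemma 4.6]{lt}. Let $(\eta_i)$ and
$(\xi_i)$ be sequences of independent symmetric variables with
$\PP(|\eta_i|>x)\le L\,\PP(|\xi_i|>x)$ for all $x>0$, where $L\ge1$. Then
$\E\sup_T|\ip t\eta|\le L\,\E\sup_T|\ip t\xi|$.
\item[(T4)] {\it The Bernoulli theorem} \cite[Theorem 1.1]{bl}. One can write
$T\subseteq T'+T''$ with $\sup_{T'}\|t'\|_1\le Cb(T)$ and $g(T'')\le Cb(T)$.
\end{itemize}

Both proofs use the function $y=\log\frac{1+s^2}2$, where $s_a=\sqrt{\th_a/p_a}$
on the support of a reference source $p$. As a function of $s\ge0$ it satisfies
$y(1)=0$, $0\le y'\le y'(1)=1$ and $y''\ge-1$. Since $p(s-1)=-h^2(\th,p)/2$, we get
\begin{equation}\label{y}
p(y^2)\le h^2(\th,p),\qquad p(y)\ge-h^2(\th,p).
\end{equation}
Both proofs also use that Shtarkov sums of well separated sets add up.

\begin{lemma}\label{sep}
Let $B_1,\ldots,B_I$ be nonempty sets of sources at mutual distances $h_{ij}$.
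If $\sum_{j\ne i}e^{-Nh_{ij}^2/2}\le\frac12$ for every $i$, then
$\sum_iD_k(B_i)\le2D_{k+N}(\bigcup_iB_i)$ for all $k\ge0$, where $D_0=1$.
\end{lemma}

\begin{proof}
Choose $\th^i\in B_i$, and split $\A^N$ into regions $\Omega_i$ on which $\th^i$ is
the most likely of them. Then
$P_{\th^i}(\Omega_i^c)\le\sum_{j\ne i}\sum_z\sqrt{P_{\th^i}(z)P_{\th^j}(z)}
\le\sum_{j\ne i}(1-h_{ij}^2/2)^N\le\frac12$. Hence
$\sum_z\max_iP_{\th^i}(xz)\ge\frac12\sum_iP_{\th^i}(x)$ for every $x\in\A^k$.
Optimize the $\th^i$ for each $x$, and sum over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

Write $\Phi\preceq\Psi$ if (\ref{main}) holds with some absolute $\kappa$ and $C$.
This relation is transitive, because $\Gamma_n$ decreases with $n$. Let $E'_n$ be
defined like $E_n$, with the exponent $\sqrt n\,w(\S_i)+nd(\S_i)^2$. We prove
\[
R^*\le K\preceq E'\preceq R^*,\qquad
E'\preceq J\preceq E\le E',\qquad J\preceq\Rr\preceq J .
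\]
All these quantities are nondecreasing in $n$, so one $\kappa$ then serves for
every pair.

We first establish estimates that lose constant factors. We apply them only to
balls of a critical radius, which varies from point to point. On such a ball a
change of length absorbs the loss, and the contributions of different balls add up.

\head{Local Estimates}
In Lemmas~\ref{locK}--\ref{locJ}, $\T\subseteq\S$ is nonempty, $w=w(\T)$ and
$d=d(\T)$. By (T1) there are $\T_k\subseteq\T$ with $|\T_k|\le2^{2^k}$ and
\begin{equation}\label{nets}
\sum_{k\ge0}2^{k/2}h(\th,\T_k)\le Lw\qquad(\th\in\T),
\end{equation}
where $L$ is absolute. We fix $p\in\T$ and write $t=\sqrt\th-\sqrt p$ in the first
two proofs.

\begin{lemma}\label{locK}
$K_n(\T)\le C(\sqrt n\,w+nd^2+1+\Gamma_n)$.
\end{lemma}

\begin{proof}
Let $2^{k_0}$ be the least power of two that is at least $1+16nd^2+8L\sqrt n\,w$.
Join $p$ to $\th$ through its nearest points in $\T_{k_0+1},\T_{k_0+2},\ldots$,
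and rescale the links. This gives
\[
2\sqrt n\,t=\sum_{k\ge k_0}\eta_kv_k,\qquad \eta_k\ge0,\qquad
\sum_{k\ge k_0}2^k\eta_k\le2\sqrt n\,(2^{k_0/2}d+2Lw)\le2^{k_0}.
\]
Here $v_k$ lies in a set $V_k$, independent of $\th$, of at most $e^{3\cdot2^k}$
vectors of norm at most $2^{k/2}$. As $\sum_k\eta_k\le1$, every vector $Z$ satisfies
\begin{equation}\label{chain}
2\sqrt n\ip tZ\le19\cdot2^{k_0}+
\max\Big(0,\ \max_{k\ge k_0}\max_{v\in V_k}\big[\ip vZ-19\cdot2^k\big]\Big).
\end{equation}

Let $x^n$ have counts $X$, and put $\ell_a(z)=X_a\log z-nz$ with $0\log0=0$.
If $q$ is the normalization of a nonzero vector $\tilde q\ge0$, then
$\log P_q(x^n)\ge n+\sum_a\ell_a(\tilde q_a)$, with equality if $\tilde q=q$.
Let $H=\{a:X_a>16np_a\}$. Put $Z_a=(X_a-np_a)/\sqrt{np_a}$ if $a\notin H$ and
$p_a>0$, and $Z_a=0$ otherwise. For $a\notin H$, the bound
$\log z\le2(\sqrt z-1)$ gives
\[
\ell_a(\th_a)\le\ell_a(p_a)+2\sqrt n\,t_aZ_a .
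\]
For $a\in H$ the same bound gives
\[
\ell_a(X_a/n)-\ell_a(\th_a)\ge\big(\sqrt{X_a}-\sqrt{n\th_a}\big)^2
\ge\tfrac12\big(\sqrt{X_a}-\sqrt{np_a}\big)^2-nt_a^2\ge X_a/4-nt_a^2 .
\]

For $v\in V_k$ or $v=0$ define $\tilde q$ as follows. On $H$ put
$\tilde q_a=X_a/n$. Off $H$ put $\tilde q_a=p_a\exp(v_a/\sqrt{np_a})$ if
$|v_a|<\sqrt{np_a}$, and $\tilde q_a=p_a$ otherwise. Then
\[
\ell_a(\tilde q_a)\ge\ell_a(p_a)+v_aZ_a-15v_a^2\qquad(a\notin H).
\]
In the first case this follows from $e^z-1-z\le z^2$ for $|z|\le1$, and in the
second from $|Z_a|\le15\sqrt{np_a}$. Give this source the weight
$\omega=\exp(-4\cdot2^k-\sum_{a\in H}X_a/4)$, omitting the first term if $v=0$.
For the $v$ that attains the maximum in (\ref{chain}), the last three displays yield
\[
P_\th(x^n)\le e^{19\cdot2^{k_0}+nd^2}\,\omega P_q(x^n).
\]
The pair $(q,\omega)$ depends only on $k$, $v$, $H$ and the counts on $H$. So the
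total weight is at most $2\prod_a(1+5e^{-4np_a})\le2e^{5\Gamma_n}$.
\end{proof}

\begin{lemma}\label{locR}
$\sqrt n\,w\le C(R_n^*(\T)+nd^2+\Gamma_n)$.
\end{lemma}

\begin{proof}
Let $\rho=R_n^*(\T)+nd^2$. The map $\th\mapsto(\th+p)/2$ is a channel. For $k$
independent letters $x_i$ drawn from $p$, Jensen's inequality therefore gives
$\E\sup_\th\sum_iy(x_i)\le R_k^*(\T)\le(1+k/n)R_n^*(\T)$. With (\ref{y}) we obtain
\[
\E\sup_{\th\in\T}\ip y{W-np}\le2\rho,\qquad W\sim{\rm Poi}(n).
\]
Write $W_a=\sum_{i\le V_a}(1+\epsilon_{a,i})/2$ with $V\sim{\rm Poi}(2n)$. Given the
signs, $W_a-np_a$ has mean $\frac12\sum_i\PP(V_a\ge i)\epsilon_{a,i}$. By Jensen's
inequality, the last bound persists with these means in place of $W-np$.

Let $\A_+=\{a:np_a\ge1\}$. For $a\in\A_+$ put $k_a=\lceil np_a\rceil$ and
$\xi_a=\sum_{i\le k_a}\epsilon_{a,i}$. The Paley--Zygmund inequality gives
$\PP(V_a\ge k_a)\ge1/8$. Let $\sigma_a$ be $s_a-1$ clipped to
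$[-\frac12,\frac12]$. It is a $2$-Lipschitz function of $y_a$, so (T2) yields
$\E\sup_\th\sum_{\A_+}\sigma_a\xi_a\le C\rho$. The same holds with absolute values,
by symmetry and because $\sigma=0$ for $\th=p$.

For $1\le l\le k_a$, split the signs in $\xi_a$ into $l$ groups of size at least
$k_a/(2l)$. Each group sum exceeds half the square root of the group size with
probability at least $c$. Hence $\PP(\xi_a>c\sqrt{k_al})\ge e^{-C_0l}$ with an
absolute $C_0\ge1$. Taking $l=\lceil x^2/(2C_0)\rceil$ gives
\[
\PP\big(C|\xi_a|>x\sqrt{k_a}\big)\ge ce^{-x^2/2}\qquad(0<x\le\sqrt{2k_a}).
\]
Let $G'_a$ be $G_a$ clipped at $\pm\sqrt{2np_a}$ for $a\in\A_+$, and $0$ otherwise.
By (T3),
\[
\E\sup_\th\sum_{a\in\A_+}\sigma_a\sqrt{np_a}\,G'_a\le C\rho .
\]
It remains to undo the two clippings. If $t_a\ne\sigma_a\sqrt{p_a}$, then
$|t_a|>\sqrt{p_a}/2$, so
$|t_a-\sigma_a\sqrt{p_a}|\,|G'_a|\le3\sqrt n\,t_a^2$. Also
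$\E(|G_a|-x)_+^2\le e^{-x^2/2}$, so $\E\|G-G'\|_2^2\le e\Gamma_n$. Altogether
$\sqrt n\,w\le C\rho+3nd^2+\sqrt n\,d\sqrt{e\Gamma_n}$.
\end{proof}

The next lemma restates (T1) in terms of $\Lambda$. A related reformulation by
rate--distortion integrals is due to Liu \cite{liu}.

\begin{lemma}\label{locJ}
We have $J_n(\T)\le3+C\sqrt n\,w$. Conversely, if a probability measure $\mu$ on
$\S$ satisfies $\sum_j2^{-j-1}\Lambda_{4^jn}(\th;\mu)\le r$ for all $\th\in\T$,
then $\sqrt n\,w\le C(1+r+nd^2)$.
\end{lemma}

\begin{proof}
Let $\mu$ spread the mass $2^{-k-1}$ uniformly over $\T_k$, and put
$h_k=h(\th,\T_k)$. Then $\Lambda_{4^jn}(\th;\mu)\le2\cdot2^k+4^jnh_k^2$ for every
$k$. Taking the first $k$ with $4^jnh_k^2\le2^k$, we find
\[
\Lambda_{4^jn}(\th;\mu)\le3+3\sum_{k\ge0}2^k\,
{\bf1}\{2^{-j}<\sqrt n\,h_k2^{-k/2}\}.
\]
The average over $j$ is at most $3+3\sqrt n\sum_k2^{k/2}h_k$. Now use (\ref{nets}).

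For the converse we may assume that $\T$ is finite. Fix $\th\in\T$ and put
$\lambda_j=1+\Lambda_{4^jn}(\th;\mu)$, a nondecreasing sequence. By the definition
of $\Lambda$, the ball of radius $x_j=\sqrt{\lambda_j/(4^jn)}$ around $\th$ has
mass at least $(e-1)e^{-\lambda_j}$. Note that $x_j\to0$. Moving $\mu$ to nearest
points of $\T$ at most doubles these radii. The integral in (T1) is then at most
\[
d\sqrt{\lambda_0}+2\sum_jx_j\sqrt{\lambda_{j+1}}
\le d\sqrt{1+r}+8(1+r)/\sqrt n .\qedhere
\]
\end{proof}

Both $e^{K_n}$ and $e^{J_n}$ are subadditive under unions: one merges the
codebooks, or mixes the measures in proportion to the values $e^{J_n(\S_i)}$.
Thus Lemmas~\ref{locK} and~\ref{locJ} give $K\preceq E'$ and $J\preceq E$.

\head{Critical Balls}
Let $N=\kappa n$ with a large absolute integer $\kappa$, and put
\[
B(\th,s)=\{\th'\in\S:Nh^2(\th,\th')\le s\}.
\]
Given a bounded function $r:\S\to\{1,2,\ldots\}$, we make a Vitali selection.
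Among the points not yet covered choose $\th^i$ with the largest value
$r_i=r(\th^i)$, and cover $\S_i=B(\th^i,16r_i)$. Then
\begin{equation}\label{vitali}
\Delta_{ij}:=Nh^2(\th^i,\th^j)>16\max(r_i,r_j)\qquad(i\ne j),
\end{equation}
so the process stops by compactness. The {\it cores} $B_i=B(\th^i,r_i)$ are at
distances at least $h(\th^i,\th^j)/2$ from each other. Suppose that
\begin{equation}\label{width}
\sqrt N\,w(\S_i)\le C(r_i+\Gamma_n)\quad\text{for all }i.
\end{equation}
Since $Nd(\S_i)^2\le64r_i$, a large enough $\kappa$ then gives
\begin{equation}\label{sum}
E'_n(\S)\le\log\sum_ie^{r_i/16}+\Gamma_n .
\end{equation}

To prove $E'\preceq R^*$, let $r(\th)$ be the largest integer $s\ge1$ with
$D_N(B(\th,s))\ge e^{s/16-4}$. It exists and is bounded. By maximality
$R_N^*(\S_i)\le r_i$, so Lemma~\ref{locR} gives (\ref{width}).
We claim that for every set $I$ of indices,
\[
\sum_{j\in I\setminus\{i\}}e^{-\Delta_{ij}/8}\le\tfrac12\qquad(i\in I).
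\]
We use induction on $|I|$. Let $I_s=\{j\in I\setminus\{i\}:\Delta_{ij}\le s\}$.
If $I_s$ is nonempty, then $s>r_i$ by (\ref{vitali}). By the induction hypothesis,
Lemma~\ref{sep} applies to the points $\th^j$, $j\in I_s$. With the maximality of
$r_i$ it gives
\[
|I_s|\le2D_N(B(\th^i,\lceil s\rceil))\le2e^{s/16-3}.
\]
The sum in question equals $\frac18\int_0^\infty e^{-s/8}|I_s|\,ds\le4e^{-3}$,
which proves the claim. Now Lemma~\ref{sep} applies to the cores, and
\[
\sum_ie^{r_i/16-4}\le\sum_iD_N(B_i)\le2D_{2N}(\S).
\]
By (\ref{sum}), $E'_n\le R^*_{2N}+5+\Gamma_n$.

To prove $E'\preceq J$, put $A=J_{5N}(\S)+1$. Choose $\mu$ with
$\sum_j2^{-j-1}\Lambda_{4^j5N}(\th;\mu)\le A$ on $\S$, and let $\nu=e^{A+2}\mu$.
Now let $r(\th)$ be the largest integer $s\ge1$ with $\nu(B(\th,s))\ge e^s$.
Such an integer exists. Otherwise
\[
\int e^{-2Nh^2(\th,\cdot)}d\nu\le\sum_{s\ge1}e^{-2(s-1)}e^s<e^2,
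\]
contrary to $\Lambda_{2N}(\th;\mu)\le A$. The same summation over $s>r_i$ shows that
the measure $e^{-2Nh^2(\th^i,\cdot)}\nu$ has mass at most $e^{r_i+2}$. Let $\mu_i$
be its normalization. For $\th\in\S_i$ we have
$2Nh^2(\th^i,\cdot)\le64r_i+4Nh^2(\th,\cdot)$, and therefore
\[
\Lambda_{4^jN}(\th;\mu_i)\le\Lambda_{4^j5N}(\th;\mu)-A+65r_i .
\]
The weights $2^{-j-1}$ sum to one, so $A$ cancels when we average over $j$.
Lemma~\ref{locJ} now gives (\ref{width}). The cores are disjoint, so
$\sum_ie^{r_i}\le e^{A+2}$. By (\ref{sum}), $E'_n\le J_{5N}+3+\Gamma_n$.

\head{The Random Length}
For $J\preceq\Rr$ we use an inequality of Haussler and Opper \cite{ho}: for every
prior $\pi$ and every $Q$,
\begin{equation}\label{HO}
\int\Lambda_t(\th;\pi)\,\pi(d\th)\le\int D(P_\th^{2t}\|Q)\,\pi(d\th).
\end{equation}
Here is the argument. On $\A^{2t}$ let $F=\int\sqrt{P_{\th'}}\,\pi(d\th')$.
By Jensen's inequality,
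$\Lambda_t(\th;\pi)\le-\log\E_\th[F/\sqrt{P_\th}]\le\E_\th\log(\sqrt{P_\th}/F)$.
A second application gives
$\int\E_\th\log\big(Q/(F\sqrt{P_\th})\big)\pi(d\th)\le0$. Together these are
(\ref{HO}).

Each partial sum of $\sum_j2^{-j-1}\Lambda_{4^jn}(\th;\mu)$ is continuous in
$(\th,\mu)$ and convex in $\mu$. By (\ref{HO}) and the minimax theorem, some $\mu$
makes it at most $\Rr_{2n}$ on all of $\S$. These $\mu$ form a decreasing sequence
of compact sets. A common point shows that $J_n\le\Rr_{2n}$.

For $\Rr\preceq J$, fix $t\ge n$ and $p\in\S$, and put $\bar p_a=\max(p_a,1/t)$.
Draw independent integers $j_a\ge0$ with probabilities
$(1-e^{-t\bar p_a})e^{-j_at\bar p_a}$, and let $q$ be proportional to
$\tilde q_a=4^{j_a}\bar p_a$. Let $Q_p$ be the resulting mixture on $\A^t$.
At most $e\Gamma_n$ letters have $tp_a<1$, so for any $\th$,
\[
\delta:=t\|\sqrt\th-\sqrt{\bar p}\|_2^2\le2th^2(\th,p)+2e\Gamma_n .
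\]
Take the least $j_a$ with $\th_a\le4\tilde q_a$. Then $\tilde q_a$ lies between
$\bar p_a$ and $\th_a$, and
$tD(\th\|q)\le t\sum_a(\th_a-\tilde q_a)^2/\tilde q_a\le9\delta$. Moreover
$j_a\bar p_a\le(\sqrt{\th_a}-\sqrt{\bar p_a})^2$, so this choice has probability at
least $e^{-\delta-2\Gamma_n}$. Hence
$D(P^t_\th\|Q_p)\le20th^2(\th,p)+57\Gamma_n$. For $Q=\int Q_p\,\mu(dp)$, the Gibbs
variational principle gives
\[
D(P_\th^t\|Q)\le-\log\int e^{-D(P^t_\th\|Q_p)}\mu(dp)
\le\Lambda_{20t}(\th;\mu)+57\Gamma_n .
\]
Thus $\Rr_n\le J_{20n}+57\Gamma_n$, and Theorem~\ref{th1} is proved.

\subsection{Proof of Theorem~\ref{th2}}

Rare letters are not governed by Gaussian widths. We therefore split each
log-likelihood ratio into a part controlled by chaining and a nonnegative part.
The second part is paid for by writing some letters of the data into the source
that is named.

We may assume that $1/\eps\ge5$ is an integer, and it suffices to obtain the factor
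$1+C\eps$. We may also assume that $\S$ is finite and has positive entries.
Indeed, keep one maximizing source for each $x^n$, and mix it with the uniform
distribution with weight $1/(2n)$. No $D_k$ increases, and the maximum likelihood
at length $n$ drops by a factor of at most two.

\head{Localization}
Let $M=\kappa n/2$, where $\kappa=\kappa(\eps)$ is large and even, and put
$r=R^*_{2M}(\S)+1/\eps$. A type class has probability at least
$n!/n^n\ge e^{-n}$ under its own empirical distribution. Naming the type therefore
gives $K_n\le R_n^*+n$. As $n\le\eps M$, this settles the case $r>M$.
From now on $r\le M$.

We use the standard ball growing argument. Choose $p\in\S$, and let $B^{(j)}$
consist of the remaining sources within distance $j\sqrt{2r/M}$ of $p$. Since
$1\le D_M(B^{(j)})\le e^r$, some $0\le j<1/\eps$ satisfies
$D_M(B^{(j+1)})\le e^{\eps r}D_M(B^{(j)})$. Remove the piece $B^{(j+1)}$, call
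$B^{(j)}$ its core, and repeat with the remaining sources. The cores are
$\sqrt{2r/M}$ apart, so Lemma~\ref{sep} applies to any $I\le e^r/2$ of them.
It gives $I\le2D_M(\S)\le2e^{r-5}<\lfloor e^r/2\rfloor$. Hence there are fewer than
$e^r/2$ cores in all, and the lemma shows that the pieces $\S_i$ satisfy
\begin{equation}\label{pieces}
\sum_iD_M(\S_i)\le2e^{\eps r}D_{2M}(\S).
\end{equation}

Fix a piece $\T$ with center $p$. Put $f_\th=\th/p$, $D=2D_M(\T)\le e^r$ and
$\lambda=\eps^2M/2\le M/50$. Then
\begin{equation}\label{hyp}
\lambda h^2(\th,p)\le r\ \ (\th\in\T),\qquad
\E\max_{\th\in\T}f_\th^W\le D\ \ (W\sim{\rm Poi}(t),\ t\le\lambda).
\end{equation}
Indeed, the expectation equals $\E D_{|W|}(\T)$. For $k>M$ we have
$D_k\le e^{2k}$, so these $k$ contribute at most $\sum_{k>M}(e^3/50)^k\le1$.
By (\ref{pieces}) and $\eps r\ge1$, it remains to prove
\begin{equation}\label{goal}
K_n(\T)\le\log D+C\eps r .
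\end{equation}

The next lemma is proved in the Appendix. It is a one-sided variant of the
decomposition theorem of Bednorz and Martynek \cite{bm,talagrand}. We need a
variant because (\ref{hyp}) does not control downward deviations.

\begin{lemma}\label{dec}
Assume (\ref{hyp}), and let $r\le2^{k_0}<2r$. There are sets $\mathcal H_k$,
$k\ge k_0$, each of at most $e^{C2^k}$ functions $u$ with $|u|\le1$ and
$\lambda p(u^2)\le C2^k$, with the following property. For every $\th\in\T$ there is
$\gamma_\th=\sum_{k\ge k_0}\eta_ku_k$ with $u_k\in\mathcal H_k$, $\eta_k\ge0$ and
\[
\sum_k2^k\eta_k\le Cr,\qquad\lambda|p(\gamma_\th)|\le Cr,\qquad
\lambda\,p(|f_\th-e^{\gamma_\th}|)\le Cr .
\]
\end{lemma}

In particular $|\gamma_\th|\le\sum_k\eta_k\le c_0$ for an absolute $c_0$. Define
\[
v_\th=(\log f_\th-\gamma_\th)_+,\qquad\varphi(X)=\max_\th\ip{v_\th}X,\qquad
\chi(X)=\max_\th|\ip{\gamma_\th}X| .
\]
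Let $N=2^{1+1/\eps}e^{2c_0+3}n$, and let $s=C_1/\eps$ with a large absolute $C_1$.
We choose $\kappa$ so that $\lambda\ge e^{2s}N$. Below, $W$ and $Z$ are
${\rm Poi}(N)$ when they appear under an expectation.

\head{The Chained Part}
Consider the pair $(\omega,F)=(1,1)$ and the pairs
$(e^{-C_22^k},e^{\pm s(u-p(u))})$ with $u\in\mathcal H_k$. For the latter,
$0\le N(p(F)-1)\le Ne^{2s}p(u^2)\le C2^k$. So an absolute $C_2$, independent of
$C_1$, ensures that
\begin{equation}\label{cost}
\sum_{(\omega,F)}\omega\,e^{N(p(F)-1)}\le2 .
\end{equation}
Let $\psi(X)=\log\max\omega F^X\ge0$. Then
$|\ip{u-p(u)}X|\le(\psi(X)+C_22^k)/s$ for $u\in\mathcal H_k$. For large $C_1$,
Lemma~\ref{dec} gives
\begin{equation}\label{chi}
\chi(X)\le\psi(X)+\eps r+\eps r|X|/N .
\end{equation}
By (\ref{cost}), $\E e^{\psi(W)}\le2$. Hence $\E\chi(W)\le3\eps r$.

Next we show that
\begin{equation}\label{dom}
\E e^{\varphi(Z)-\chi(Z)}\le e^{\eps r}D .
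\end{equation}
Order $\T$, and let $\Omega_\th$ be the event that $\th$ is the first maximizer of
$\ip{v_\th}Z$. Put $\bar f=\max(f_\th,e^{\gamma_\th})=e^{\gamma_\th+v_\th}$. On
$\Omega_\th$ we have $e^{\varphi(Z)-\chi(Z)}\le\bar f^Z$. Now
$\E[\bar f^Z;\Omega_\th]$ is $e^{N(p(\bar f)-1)}\le e^{\eps r}$ times the
probability of $\Omega_\th$ under the Poisson means $Np\bar f$. The functions
$\bar f$ and $f_\th$ differ only where $v_\th=0$, and deleting such letters
preserves $\Omega_\th$. So this probability can only grow when the means are lowered
to $Npf_\th$, where it equals $\E[f_\th^Z;\Omega_\th]$. Summing over $\th$ proves
(\ref{dom}).

Jensen's inequality now gives $\E\varphi(W)\le2r$. Call $W$ {\it good} if
$\varphi(W)\le8r$ and $\chi(W)\le12\eps r$. This has probability at least $1/2$.

\head{The Nonnegative Part}
We adapt the minimal fragments of Park and Pham \cite{pp}; see also \cite{bmm}.
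For positive selector processes, Pham \cite{pham} proved a sharp trade between a
factor $1+\eps$ and the sampling density. Here we need a version for exponential
moments with unbounded weights.

Let $\th\in\T$ and $|X|=n$. Fix a listing $x_1,\ldots,x_n$ of $X$ by nonincreasing
$v_\th$, and let $X^{(i)}$ be the multiset of its first $i$ letters. For a good $W$
put $e_i(W)=|(X^{(i)}-W)_+|$. Let $j$ be the largest $i$ with
$v_\th(x_i)\ge1/\eps$ or $e_i(W)\ge\eps i$, and $j=0$ if there is none.
The {\it fragment} of $(\th,X)$ is $U=(X^{(j)}-W)_+$. We claim that
\begin{equation}\label{frag}
j\le|U|/\eps+8\eps r,\qquad\ip{v_\th}X\le\varphi(W+U)+16\eps r+2|U| .
\end{equation}
The first bound is clear if $e_j\ge\eps j$. Otherwise $j-|U|$ letters of $W$ have
weight at least $1/\eps$, so $j-|U|\le\eps\varphi(W)$. For the second bound, let
$\tau=\sum_{i>j}(e_i-e_{i-1})v_\th(x_i)$, so that
$\ip{v_\th}X\le\varphi(W+U)+\tau$. For $i>j$ we have $e_i<\eps i$ and
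$v_\th(x_i)<1/\eps$. Summation by parts gives
\[
\tau\le\eps\ip{\min(v_\th,1/\eps)}X\le\eps\big(\varphi(W)+|U|/\eps+\tau\big),
\]
and (\ref{frag}) follows.

For an integer $l\ge0$, let $\U_l(W)$ consist of the fragments that are minimal
under inclusion among those of pairs with $\lfloor\ip{v_\th}X\rfloor=l$.
Write $\binom ZU=\prod_a\binom{Z_a}{U_a}$. For fixed $Z$, $l$ and $t$ we claim that
\begin{equation}\label{count}
{\sum_U}'\binom ZU\le2^{t/\eps+8\eps r},
\end{equation}
where the sum is over $U\le Z$ such that $|U|=t$, $Z-U$ is good and
$U\in\U_l(Z-U)$.

Fix one such $U'$. It comes from $W'=Z-U'$, a pair $(\th,X)$ and an index $j$.
Then $Z=\max(W',X^{(j)})$, so $e_i(W')=e_i(Z)+t$ for $i\ge j$. Take any $U$ in the
sum, and put $W=Z-U$. For $i\ge j$ we have $e_i(W)\le e_i(Z)+t=e_i(W')$. Hence the
index of $(\th,X)$ with respect to $W$ is at most $j$. Its fragment is thus contained
in $(X^{(j)}-W)_+\le Z-W=U$. Minimality forces $U=(X^{(j)}-W)_+$. So $U$ is
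supported on the letters with $Z_a=X^{(j)}_a$, where $Z$ has at most $j$ elements.
The sum is at most $2^j$, and (\ref{frag}) gives (\ref{count}).

Put $c(U)=\prod_a(np_a)^{U_a}/U_a!$ and
\[
\Sigma(W)=\sum_{l\ge0}\ \sum_{U\in\U_l(W)}e^{l+1+(c_0+1)|U|}c(U).
\]
With $Z=W+U$ and $t=|U|$, the Poisson probabilities satisfy
$\PP(W)c(U)=\PP(Z)\binom ZU(n/N)^t$. For good $W$ we have
$\chi(Z)\le12\eps r+c_0t$. So by (\ref{frag}) only the levels
$l\le\varphi(Z)-\chi(Z)+28\eps r+(c_0+2)t$ occur. We sum over $U$ by (\ref{count}),
then over $l$, and then over $Z$ by (\ref{dom}). This gives
\[
\E[\Sigma(W);\,W\text{ good}]\le5e^{37\eps r}D\sum_{t\ge0}
\big(2^{1/\eps}e^{2c_0+3}n/N\big)^t=10e^{37\eps r}D .
\]
Fix a good $W$ with $\Sigma(W)\le20e^{37\eps r}D$.

\head{The Code}
Let $\th\in\T$, and let $x^n$ have counts $X$. Put $l=\lfloor\ip{v_\th}X\rfloor$ and
choose $U\in\U_l(W)$ with $U\le X$. By (\ref{chi}), applied to $X-U$, some pair
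$(\omega,F)$ satisfies
\[
f_\th^X\le e^{l+1+c_0|U|+2\eps r}\,\omega F^{X-U}
\le e^{l+1+c_0|U|+2\eps r}\,\omega\,c(U)\Big(F+\frac U{np}\Big)^X .
\]
The second step uses $U_a!\le U_a^{U_a}$. Let $q$ be proportional to $pF+U/n$.
The $n$th power of the normalizing constant is at most $e^{N(p(F)-1)+|U|}$. Hence
\[
P_\th(x^n)\le e^{2\eps r}\cdot\omega e^{N(p(F)-1)}\cdot
e^{l+1+(c_0+1)|U|}c(U)\cdot P_q(x^n).
\]
By (\ref{cost}), these coefficients sum to at most
$2e^{2\eps r}\Sigma(W)\le40e^{39\eps r}D$. This proves (\ref{goal}) and
Theorem~\ref{th2}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{dec}}

The truncated distances and the stopped chains below are devices of Talagrand
\cite{talagrand}. Let $g_\th$ be $\log f_\th$ clipped to $[-1,1]$. It is a
$4$-Lipschitz function of $y_\th$. Both $|g_\th-2(\sqrt{f_\th}-1)|$ and
$|f_\th-e^{g_\th}|$ are at most $C(\sqrt{f_\th}-1)^2$. So
$\lambda|p(g_\th)|$ and $\lambda p(|f_\th-e^{g_\th}|)$ are at most $Cr$.
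It is therefore enough to construct $\gamma_\th$ with $\sum_k2^k\eta_k\le Cr$ and
$\lambda p(|g_\th-\gamma_\th|)\le Cr$.

\head{A Random Subclass}
Let $V\sim{\rm Poi}(2\lambda)$ have letters $a_1,a_2,\ldots$, and put
$\T_V=\{\th\in\T:\ip{y_\th}V\ge-6r\}$. This set contains $p$. By (\ref{y}) and
Chebyshev's inequality, it contains any given $\th$ with probability at least $7/8$.
The letters with $\epsilon_i=1$ form a sample $W\sim{\rm Poi}(\lambda)$, and
$\sum_i\epsilon_iy_\th(a_i)=2\ip{y_\th}W-\ip{y_\th}V$. Moreover $e^{\ip{y_\th}W}$ is
the mean of $f_\th^{W'}$, where $W'$ keeps each letter of $W$ with probability
$1/2$. So $\E\max_\th\ip{y_\th}W\le r$ by (\ref{hyp}). By (T2), the set
$T_V=\{(g_\th(a_i))_i:\th\in\T_V\}$ satisfies $\E\,b(T_V)\le32r$.

\head{A Majorizing Measure}
For a function $g$, a measure $\nu$ and $A>0$, let
\[
\delta(g;\nu,A)=\inf\{z>0:\ip{\min(g^2/z^2,1)}\nu\le A\}.
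\]
Since $|g+g'|/(z+z')\le\max(|g|/z,|g'|/z')$, we have
\[
\delta(g+g';\nu,A+A')\le\delta(g;\nu,A)+\delta(g';\nu,A').
\]
For vectors we use the counting measure and omit it. Then
$\delta(t;A)\le\|t\|_2/\sqrt A$ and
\[
\sum_{k\ge0}2^k\delta(t;2^k)\le2\int_0^\infty\sum_i\min(t_i^2/z^2,1)\,dz=4\|t\|_1 .
\]
Put $d_k(\th,\th')=\delta(g_\th-g_{\th'};\lambda p,10\cdot2^k)$ and
$\alpha_k=e^{-4\cdot2^k}$. For a probability measure $\mu$ on $\T$, let
$\rho_k(\th,\mu)$ be the least $z\ge0$ with
$\mu\{d_k(\th,\cdot)\le z\}\ge\alpha_k$. We claim that some $\th$ in the support of
$\mu$ satisfies
\begin{equation}\label{mm}
\sum_{k\ge0}2^k\rho_k(\th,\mu)\le Cr .
\end{equation}

Given $V$, use (T4) to split the vector of each $\th\in\T_V$ as $t'_\th+t''_\th$.
Partition $\T_V$ by applying (T1) to the $t''_\th$. Let $I_k(\th)$ consist of the
$\th'$ in the $k$th cell of $\th$ with
$\delta(t'_{\th'};2^k)\le\delta(t'_\th;2^k)$. Within a cell these sets are nested
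and $\th\in I_k(\th)$. So the $\th$ with $\mu(I_k(\th))<2\alpha_k$ have mass below
$2\alpha_k$ in each cell. Over all cells and all $k$, their mass is at most
$\sum_k2^{2^k}\cdot2\alpha_k<0.08$.

Call $\th'$ {\it $k$-deceptive} for $\th$ if
$\delta(g_\th-g_{\th'};V,3\cdot2^k)<z:=d_k(\th,\th')$. In that case the function
$\zeta=\min((g_\th-g_{\th'})^2/z^2,1)$ has $\lambda p(\zeta)=10\cdot2^k$ by
continuity, while $\ip\zeta V\le3\cdot2^k$. Since
$\E e^{-\ip\zeta V}\le e^{-\lambda p(\zeta)}$, this has probability at most
$e^{-7\cdot2^k}$. So, except with probability $\sum_ke^{-3\cdot2^k}<0.06$, the
$k$-deceptive points have mass at most $\alpha_k$ for every $k$.

Now draw $\th$ from $\mu$, independently of $V$. With positive probability
$\th\in\T_V$, $b(T_V)\le256r$, and neither exceptional event occurs. Then the
points of $I_k(\th)$ that are not $k$-deceptive have mass at least $\alpha_k$.
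Hence
\[
\rho_k(\th,\mu)\le2^{-k/2}{\rm diam}\,A_k(t''_\th)+2\delta(t'_\th;2^k),
\]
and (\ref{mm}) follows.

For each $\th$, the set of $\mu$ satisfying (\ref{mm}) is closed, because $\rho_k$ is
lower semicontinuous in $\mu$. By the claim, every face of the simplex of measures is
covered by the sets that belong to its vertices. The
Knaster--Kuratowski--Mazurkiewicz lemma gives one $\mu$ for which (\ref{mm}) holds
for all $\th\in\T$. We fix this $\mu$.

\head{Chains}
For $k>k_0$, run through $\T$ by increasing $\rho_k$. Select $\th$ if its ball
$\{d_k(\th,\cdot)\le\rho_k(\th,\mu)\}$ misses the balls already selected. At most
$1/\alpha_k$ points are selected. The ball of any $\th$ meets a selected ball of no
larger radius. Let $g^k$ be the function $g$ of its center. Let $z_k$ be the least
multiple of $4^{-k}$ that exceeds $2\rho_k(\th,\mu)$. Finally put $g^{k_0}=0$ and
$z_{k_0}=1$. Then
\begin{equation}\label{approx}
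\lambda\,p\big(\min((g_\th-g^k)^2/z_k^2,1)\big)\le20\cdot2^k\ \ (k\ge k_0),
\qquad\sum_{k\ge k_0}2^kz_k\le Cr .
\end{equation}
For $k=k_0$ this uses $\lambda p(g_\th^2)\le16r$. Put $\eta_k=z_k+z_{k+1}$ and
\[
u_k=\frac{g^{k+1}-g^k}{\eta_k}\,
{\bf1}\big\{|g^{j+1}-g^j|\le\eta_j\text{ for }k_0\le j\le k\big\}.
\]
Then $|u_k|\le1$ and $\lambda p(u_k^2)\le60\cdot2^k$. The function $u_k$ is
determined by $(g^j,z_j)_{j\le k+1}$, and $z_j\le C$. So there are at most
$e^{C2^k}$ possibilities for it.

For a letter $a$, let $j$ be the first index with $|g_\th(a)-g^j(a)|>z_j$. If there
is none, the series telescopes and $\gamma_\th(a)=g_\th(a)$. Otherwise $j>k_0$, the
series telescopes up to $g^{j-1}(a)$, and
$|g_\th(a)-\gamma_\th(a)|\le3\sum_{k\ge j-1}z_k$. By (\ref{approx}), the letters
with a given $j$ have $p$-mass at most $20\cdot2^j/\lambda$. Hence
$\lambda p(|g_\th-\gamma_\th|)\le240\sum_k2^kz_k\le Cr$, as required.

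\subsection{Proof of Theorem~\ref{th3}}

In all three parts, $u$ is the uniform distribution.

(a) Let $\beta=n/m$ and $\gamma=(\beta\log m)^{-1/2}$. Take the $m$ sources with
$\th/u=(1+\gamma{\bf1}_a)/(1+\gamma/m)$, $a\in\A$. Each has
$D(\th\|u)\le\gamma^2/m$. Give half of the prior mass to $u$ and spread the rest over
the class. At length $t$ the average redundancy is then at most
$\log2+\min(t\gamma^2/m,\log m)$. Since
$\sum_j2^{-j-1}\min(4^jA,B)\le2\sqrt{AB}$, we get
$\Rr_{\kappa n}\le1+2\sqrt\kappa$.

Let $X$ be the counts of $n$ uniform letters. Jensen's inequality gives
$R_n^*\ge\frac\gamma2\E(\max_aX_a-\beta)-\frac12$. Fix $A\ge1$ and put
$l=\lceil A/\gamma\rceil$. As $1\le\beta=o(\log m)$, we have $\beta=o(l)$ and
$\PP(X_a=l)\ge(\beta/l)^le^{-2\beta}=m^{-o(1)}$. Multinomial counts are negatively
associated, so $\PP(\max_aX_a<l)\le(1-m^{-o(1)})^m\to0$. Thus
$\liminf R_n^*\ge(A-1)/2$ for every $A$.

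\medskip
(b) The example is a relative of the one that shows sharpness in \cite{pham}.
Split the alphabet into $n$ blocks $B_i$ of $k$ letters, with $k$ large, and put
$\gamma=n^{-1/2}$. Let $\S$ consist of the sources with
$\th_a/u_a=(1+b_a)/(1+\gamma/k)$, where $b\ge0$ sums to $\gamma$ on each block.
Draw the $x_i$ independently and uniformly from the $B_i$. Every $q\in\Theta$ has
$\E[P_q(x^n)/P_u(x^n)]=\prod_inq(B_i)\le1$. So every mixture gives one of these words
probability at most $P_u(x^n)$. On that word its redundancy is at least
$n\log(1+\gamma)-n\gamma/k\ge\sqrt n-1$.

Now draw $\kappa n$ uniform letters, and let $H$ be the number of blocks they meet.
If no letter repeats, the maximal likelihood ratio is at most $e^{\gamma H}$.
It is always at most $2^{\kappa n}$, so for large $k$ the words with repetitions
contribute at most $1$ to $D_{\kappa n}$. Also $\E H\le(1-e^{-\kappa})n+1$, and the
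bounded differences inequality gives $\E e^{\gamma H}\le e^{\gamma\E H+\kappa/8}$.
The bound on $R^*_{\kappa n}$ follows.

\medskip
(c) Let $m=k^2$ and $\S=\{\th\in\Theta:1-1/n\le m\th_a\le1+(k-1)/n\}$. Equivalently,
$m\th_a=1+(kb_a-1)/n$ with $0\le b_a\le1$ and $\sum_ab_a=k$. Clearly
$\Gamma_n\le me^{-(n-1)/m}\le1$. For the counts $X$ of $n$ uniform letters,
\[
D_n\le\E e^{(m/n)\max_aX_a}\le\big(me^{(e-1)n/m}\big)^{m/n}\le e^3 .
\]
Arrange the alphabet in a square. Let $T$ contain one uniformly chosen letter from
each row, and draw $x^n$ uniformly from $T^n$. For every $\th\in\S$,
\[
\E\frac{P_\th(x^n)}{P_u(x^n)}\le\E\exp\Big(\sum_{a\in T}b_a-1\Big)\le e^{e-2}\le e .
\]
The same bound holds for every mixture over $\S$. On the other hand, $b={\bf1}_T$
gives each such word the likelihood ratio $(1+(k-1)/n)^n\ge e^{k-2}$. So some word
has redundancy at least $k-3$.

\begin{thebibliography}{99}
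\small

\bibitem{brw} A. Barron, T. Roos and K. Watanabe, Bayesian Properties of Normalized
Maximum Likelihood and its Fast Computation, arXiv:1401.7116, 2014.

\bibitem{bl} W. Bednorz and R. Lata{\l}a, On the Boundedness of Bernoulli Processes,
{\it Ann. of Math.}, 180, 1167--1203, 2014.

\bibitem{bm} W. Bednorz and R. Martynek, The Suprema of Infinitely Divisible
Processes, {\it Ann. Probab.}, 50, 2022.

\bibitem{bmm} W. Bednorz, R. Martynek and R. Meller, The Suprema of Selector Processes
with the Application to Positive Infinitely Divisible Processes, arXiv:2212.14636.

\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, Worst-Case Bounds for the Logarithmic
Loss of Predictors, {\it Machine Learning}, 43, 247--264, 2001.

\bibitem{cb} B. Clarke and A. Barron, Jeffreys' Prior is Asymptotically Least Favorable
under Entropy Risk, {\it J. Statist. Plann. Inference}, 41, 37--60, 1994.

\bibitem{davisson} L. Davisson, Universal Noiseless Coding,
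{\it IEEE Trans. Inform. Theory}, 19, 783--795, 1973.

\bibitem{dss} M. Drmota, G. Shamir and W. Szpankowski, Sequential Universal Modeling
for Non-Binary Sequences with Constrained Distributions, arXiv:2005.10320, 2020.

\bibitem{ds} M. Drmota and W. Szpankowski, Precise Minimax Redundancy and Regret,
{\it IEEE Trans. Inform. Theory}, 50, 2686--2707, 2004.

\bibitem{ho} D. Haussler and M. Opper, Mutual Information, Metric Entropy and
Cumulative Relative Entropy Risk, {\it Ann. Statist.}, 25, 2451--2492, 1997.

\bibitem{jpr} Z. Jia, Y. Polyanskiy and A. Rakhlin, On the Minimax Regret of Sequential
Probability Assignment via Square-Root Entropy, arXiv:2503.17823, 2025.

\bibitem{lt} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces},
Springer, 1991.

\bibitem{liu} J. Liu, Simple and Sharp Generalization Bounds via Lifting,
preprint, 2025.

\bibitem{mourtada} J. Mourtada, Universal Coding, Intrinsic Volumes, and Metric
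Complexity, arXiv:2303.07279, 2023.

\bibitem{oh} M. Opper and D. Haussler, Worst Case Prediction over Sequences under Log
Loss, in {\it The Mathematics of Information Coding, Extraction and Distribution},
Springer, 1999.

\bibitem{pp} J. Park and H. T. Pham, On a Conjecture of Talagrand on Selector Processes
and a Consequence on Positive Empirical Processes, {\it Ann. of Math.}, 199, 2024.

\bibitem{pham} H. T. Pham, A Sharp Version of Talagrand's Selector Process Conjecture,
with Applications to Rounding Fractional Covers and Bernoulli Sudakov Minoration,
arXiv:2412.03540.

\bibitem{rissanen} J. Rissanen, Fisher Information and Stochastic Complexity,
{\it IEEE Trans. Inform. Theory}, 42, 40--47, 1996.

\bibitem{shtarkov} Y. Shtarkov, Universal Sequential Coding of Single Messages,
{\it Problems of Information Transmission}, 23, 175--186, 1987.

\bibitem{tb} J. Takeuchi and A. Barron, Asymptotically Minimax Regret by Bayes Mixtures
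for Non-Exponential Families, {\it Proc. IEEE ITW}, 204--208, 2013.

\bibitem{talagrand} M. Talagrand, {\it Upper and Lower Bounds for Stochastic Processes},
2nd ed., Springer, 2021.

\bibitem{xb} Q. Xie and A. Barron, Asymptotic Minimax Regret for Data Compression,
Gambling, and Prediction, {\it IEEE Trans. Inform. Theory}, 46, 431--445, 2000.

\end{thebibliography}
\end{document}
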